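\documentclass[11pt]{llncs}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{inv}{Invariant}
\newcommand{\Tok}{\mathit{Token}}
\newcommand{\Ep}{\mathit{Epoch}}
\newcommand{\Ch}{\mathit{Choosing}}
\newcommand{\GC}{\mathit{GlobalColor}}

\begin{document}

\title{A Short Proof of Group Mutual Exclusion\\ in Linear Time and Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
He, Gopalakrishnan and Gafni showed that the {\bf Group Mutual Exclusion (GME) Problem} for $N$ processes has a first come first served solution with $O(N)$ atomic read/write registers and $O(N)$ remote memory references (RMR) per invocation in the cache-coherent model. The registers are bounded, apart from the session numbers that the application supplies.
We give a short, self-contained proof of this theorem. It uses an eight-line bakery algorithm with $N+1$ registers, one wait loop and at most $6N-1$ RMR.
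The same lemmas verify their Black and White Bakery GME Algorithm, provided that one of its wait conditions is either evaluated atomically or slightly amended. We show that some such proviso is needed.
\end{abstract}

\section{Introduction}

{\em Group Mutual Exclusion (GME)}, due to Joung \cite{Jou00}, extends Dijkstra's mutual exclusion problem \cite{Dij65} to resources that like-minded processes can share.
A process that leaves its {\em remainder section} names a positive integer, its {\em session}. It then runs an {\em entry section}, the {\em critical section (CS)} and an {\em exit section}, and returns to the remainder section.
One such trip is an {\em invocation}, which is {\em active} while it lasts. Invocations with different sessions {\em conflict}.
The entry and exit code must guarantee the following.

\begin{description}
\item[P1 Mutual Exclusion:] Conflicting invocations are never in the CS together.
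\item[P2 Starvation Freedom:] If every stay in the CS is finite, every invocation reaches the CS.
\item[P3 Bounded Exit:] The exit section takes a bounded number of the process's own steps.
\item[P4 Concurrent Entry:] While no conflicting invocation is active, a process needs only a bounded number of its own steps to complete the entry section.
\end{description}

For fairness, the entry section is divided into a {\em doorway}, which always takes a bounded number of steps, and a {\em waiting room} \cite{Lamp74,Hadz01}.

\begin{description}
\item[P5 First Come First Served (FCFS):] If an invocation completes its doorway before a conflicting one starts, the latter does not enter the CS ahead of it.
\end{description}

\subsection{Model}

The model is that of \cite{HGG}. Asynchronous processes $P_1,\dots,P_N$ communicate through atomic read/write registers. A step is a local computation or one access to one register, and an active process always takes another step eventually.

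Time is measured in {\em remote memory references (RMR)} in the {\em cache-coherent (CC)} model. Every write is an RMR. A read is an RMR if the process has not read that register before, or if the register has been written since the process last read it.
Space is the number of shared registers. We call a register {\em bounded} if it holds at most one session number, together with data from a finite set that depends only on $N$. Here, as in \cite{HGG}, that data takes $O(\log N)$ bits.

\subsection{Our Contribution and Related Work}

Hadzilacos \cite{Hadz01} gave the first algorithm satisfying P1--P5, and asked for one that runs in linear time and space with bounded registers. Jayanti, Petrovic and Tan \cite{JPT03} achieved linear space. He, Gopalakrishnan and Gafni \cite{HGG} showed that both algorithms can incur $\Omega(N^2)$ RMR. They then answered the question with their Black and White Bakery GME (BWBGME) Algorithm, which builds on the algorithms of Lamport \cite{Lamp74} and Taubenfeld \cite{Tau04}.
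A later paper \cite{Ara20} also announces a simple FCFS read/write solution in linear time and space. We have seen only its abstract, so our detailed comparison is with \cite{HGG}.
Faster algorithms are known when stronger instructions are available \cite{BH10,MT21}.

Section~\ref{tcb} reproves the theorem of \cite{HGG} with a stripped-down algorithm. Several ingredients come from \cite{HGG}: the rule for choosing numbers, the rule that number~1 never changes the color, the invariant that the color changes at most once during an invocation, and the observation that every invocation conflicts with at least one member of a conflicting pair. Counting epochs modulo three is familiar from epoch-based memory reclamation \cite{Fra04}. The proof becomes shorter for three reasons.

\begin{enumerate}
\item In \cite{HGG} the invariant is enforced by a scan in the exit section, and is proved by locating a pair of processes for each color change relative to the preceding change. That a conflicting pair drains the old color appears only later, in the bound on the numbers. We prove the invariant directly from this draining effect, and the scan turns out to be unnecessary.
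\item With three colors, two tokens can be compared without consulting the global color. The algorithm is then an ordinary bakery with lexicographically ordered tickets. This removes the case analyses by color and the amortized RMR analysis.
\item In each epoch, a process draws a number above~1 at most once. This bounds the numbers immediately.
\end{enumerate}

Table~\ref{cmp} compares the two algorithms. The whole proof is in Appendix~I and uses no outside result. Since \cite{HGG} states its theorem for the BWBGME code, Section~\ref{bw} and Appendix~II carry the proof over to that code.

\begin{table}
\centering
\caption{Two solutions of P1--P5 with bounded read/write registers}
\label{cmp}
\begin{tabular}{|l|c|c|c|c|c|}\hline
Algorithm & Registers & Wait loops & Exit section & Numbers & RMR\\ \hline
BWBGME \cite{HGG} & $2N+1$ & 3 & $O(N)$ steps & $\le N+1$ & $O(N)$\\ \hline
TCB (Section~\ref{tcb}) & $N+1$ & 1 & $\le 2$ writes & $\le N+1$ & $\le 6N-1$\\ \hline
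\end{tabular}
\end{table}

\section{Three-Color Bakery GME Algorithm}
\label{tcb}

Figure~\ref{figtcb} shows the Three-Color Bakery (TCB) Algorithm. We call its three colors {\em epochs}. Any process may write the register $\Ep$. The register $\Tok[i]$ is written only by $P_i$ and holds a session, an epoch and a number. Lines 1--4 are the doorway, line~5 is the waiting room, and lines 7--8 are the exit section. Tuples are compared lexicographically.

\begin{figure}[ht]
\hrule\smallskip
{\bf Shared:} $\Ep$, initially $0$; \ $\Tok[1..N]$, initially all $(0,\bot,0)$.

\smallskip
\begin{tabular}{r@{\quad}l}
1 & $\Tok[i] := (s,\bot,0)$\\
2 & $e := \Ep$; \ $n := 1$\\
3 & {\bf for each} $j\ne i$ {\bf do}\\
  & \quad $(s',e',n') := \Tok[j]$; \ {\bf if} $s'\ne s \wedge e'=e$ {\bf then} $n := \max(n,n'+1)$\\
4 & $\Tok[i] := (s,e,n)$\\
5 & {\bf for each} $j\ne i$ {\bf do}\\
  & \quad {\bf repeat} $(s',e',n') := \Tok[j]$\\
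  & \quad {\bf until} $s'\in\{0,s\} \ \vee\ e'=e\oplus 1 \ \vee\ \bigl(e'=e \wedge (n,i)<(n',j)\bigr)$\\
6 & {\bf CRITICAL SECTION}\\
7 & {\bf if} $n>1$ {\bf then} $\Ep := e\oplus 1$\\
8 & $\Tok[i] := (0,\bot,0)$
\end{tabular}
\smallskip\hrule
\caption{The TCB Algorithm: an invocation of $P_i$ with session $s$. Lower-case variables are private, and $\oplus$ is addition modulo~3.}
\label{figtcb}
\end{figure}

A process joins the current epoch and takes a number larger than those of the conflicting tokens it sees in that epoch. It then waits for each conflicting process that is still choosing, or has an older epoch, or is ahead of it in the same epoch. Numbering starts afresh in each epoch, so the numbers stay small if the epoch advances often enough. The only danger is that it advances too often. Thinking of epochs as integers, we need the following.

\begin{inv}
\label{key}
$\Ep$ never decreases. From the moment an invocation reads the value $e$ from $\Ep$ until the invocation ends, $\Ep\in\{e,e+1\}$.
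\end{inv}

Here is why it holds. A process with a number above~1 has seen a conflicting process of its own epoch, and enters the CS only after that process has left. An invocation of an older epoch cannot share a session with both of them, so one of the two waits for it to end. Hence all older epochs are empty by the time anyone writes to $\Ep$. Appendix~I makes this precise and derives our main result.

\begin{thm}
\label{main}
The TCB Algorithm satisfies P1--P5. It uses $N+1$ bounded atomic read/write registers, its numbers never exceed $N+1$, and each invocation makes at most $6N-1$ RMR in the CC model.
\end{thm}

\section{Black and White Bakery GME Algorithm Revisited}
\label{bw}

Figure~\ref{figbw} condenses the BWBGME Algorithm and keeps the line numbers of the arXiv version of \cite{HGG}. We write $\bar c$ for the color opposite to $c$. Each test of a wait condition reads the registers it mentions once each, in any order.

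\begin{figure}[ht]
\hrule\smallskip
{\bf Shared:} $\GC\in\{\text{black},\text{white}\}$; \ $\Ch[1..N]$, initially all false;\\
$\Tok[1..N]$ with fields (session, color, number), initially all $(0,\bot,0)$.

\smallskip
\begin{tabular}{r@{\quad}l}
3 & $\Tok[i] := (s,\bot,0)$\\
4 & $\Ch[i] :=$ true\\
5 & $c := \GC$\\
6--13 & read every token; $n := 1+{}$the largest number among those of color $c$\\
  & \quad whose session is not in $\{0,s\}$ ($n:=1$ if there are none)\\
14 & $\Tok[i] := (s,c,n)$\\
15 & $\Ch[i] :=$ false\\
16 & {\bf for} $j:=1$ {\bf to} $N$ {\bf do}\\
17 & \quad {\bf wait until} $\Tok[j].\text{session}\in\{0,s\} \vee \neg\Ch[j]$\\
18 & \quad {\bf if} $\Tok[j].\text{color}=c$ {\bf then}\\
19 & \qquad {\bf wait until} $\Tok[j].\text{session}\in\{0,s\} \vee \Tok[j].\text{color}\ne c$\\
  & \qquad\qquad ${}\vee (n,i)<(\Tok[j].\text{number},j)$\\
20 & \quad {\bf else}\\
21 & \qquad {\bf wait until} $\Tok[j].\text{session}\in\{0,s\} \vee \Tok[j].\text{color}=c$\\
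  & \qquad\qquad ${}\vee \GC\ne c$\\
24 & {\bf CRITICAL SECTION}\\
25--33 & {\bf if} $n>1$ and a scan finds no token of color $\bar c$ {\bf then} $\GC := \bar c$\\
34 & $\Tok[i] := (0,\bot,0)$
\end{tabular}
\smallskip\hrule
\caption{The BWBGME Algorithm of \cite{HGG}, with line 17 amended.}
\label{figbw}
\end{figure}

We have made one change. In the arXiv version, line~17 tests whether the session equals $s$, rather than whether it lies in $\{0,s\}$. The two forms agree if the condition is evaluated atomically, because $\Ch[j]$ is false whenever the session is $0$.

If the two registers are read in separate steps, the printed form can starve a process. Let $P_1$ be at line~17 with $j=2$, while $P_2$ runs an endless series of invocations in the same session. Let $P_1$ read $\Ch[2]$ only when $P_2$ is between lines 4 and 15, and read $\Tok[2]$ only when $P_2$ is in its remainder section. Every test then fails, contrary to P2 and P4. Appendix~II shows that no other repair is needed.

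\begin{thm}
\label{bwthm}
With line 17 amended as in Fig.~\ref{figbw}, or with its printed form evaluated atomically, the BWBGME Algorithm satisfies P1--P5. It uses $2N+1$ bounded registers, its numbers never exceed $N+1$, and each invocation makes $O(N)$ RMR in the CC model. This remains true if the scan in lines 25--33 is omitted.
\end{thm}

Both algorithms use numbers that grow with $N$. We do not address the question in \cite{HGG} of whether a constant bound is possible.

\section*{Appendix I: Proof of Correctness of the Three-Color Bakery GME Algorithm}

This appendix proves Theorem~\ref{main}. We analyze the {\em integer version} of Fig.~\ref{figtcb}, in which $\oplus$ is ordinary addition. After Lemma~\ref{epoch} we check that reducing modulo~3 changes nothing.

An invocation $A$ {\em announces} at line~1, {\em publishes} at line~4, {\em enters} at line~6 and {\em finishes} at line~8. It {\em holds} its epoch from its read at line~2 until it finishes. We write $i_A$, $s_A$, $e_A$ and $n_A$ for its process index, session, epoch and published number. Its {\em ticket} is $t_A=(e_A,n_A,i_A)$. The phrase ``$A$ finishes before $B$ enters'' includes the case that $B$ never enters.

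\begin{lem}
\label{wait}
Let $A$ and $B$ conflict. If $A$ announces before $B$ publishes and $t_A<t_B$, then $A$ finishes before $B$ enters.
\end{lem}

\begin{proof}
This is clear if $i_A=i_B$. Otherwise, from $B$'s publication until $A$ finishes, $\Tok[i_A]$ is $(s_A,\bot,0)$ or $(s_A,e_A,n_A)$. Neither value lets $B$ pass line~5.
\qed
\end{proof}

\begin{lem}
\label{epoch}
(a) Invariant~\ref{key} holds. (b) Once an invocation $B$ with $n_B>1$ has entered, no invocation holds an epoch smaller than $e_B$.
\end{lem}

\begin{proof}
Assume that (a) has been true up to the present moment. We show that (b) is true now, and that the next step preserves (a).

Let $B$ have entered with $n_B>1$, and suppose that $A$ now holds $e_A<e_B$. At line~3, $B$ read the token of a conflicting invocation $C$ with $e_C=e_B$ and $n_C=n_B-1$. By Lemma~\ref{wait}, $C$ finished before $B$ entered, so both have entered by now. Since $s_B\ne s_C$, some $D\in\{B,C\}$ conflicts with $A$. Since $e_A<e_D$ and $\Ep$ has not decreased, $A$ executed line~2 before $D$ did. By Lemma~\ref{wait}, $A$ finished before $D$ entered, a contradiction. This proves (b).

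Only a write at line~7 can endanger (a). Its writer $B$ has $n_B>1$, and just before the write $\Ep\in\{e_B,e_B+1\}$. So the write either changes nothing or raises $\Ep$ from $e_B$ to $e_B+1$. In the second case, every epoch being held is at most $e_B$ by (a) and at least $e_B$ by (b). Hence (a) is preserved.
\qed
\end{proof}

When an invocation with epoch $e$ reads a token with $e'\ne\bot$, both $e$ and $e'$ are being held, so $e'-e\in\{-1,0,1\}$. For such values, the tests $e'=e$ and $e'=e+1$ have the same outcomes over the integers as modulo~3. Under any schedule, the TCB Algorithm therefore takes the same steps as its integer version, and we may keep using integer epochs.

\begin{lem}
\label{order}
Let $A$ and $B$ conflict. If $A$ publishes before $B$ announces, then $A$ finishes before $B$ enters.
\end{lem}

\begin{proof}
We may assume that $A$ has not finished when $B$ publishes. Then $B$ reads $A$'s published token at line~3. We have $e_A\le e_B$ because $\Ep$ never decreases, and if $e_A=e_B$ then $n_A<n_B$. So $t_A<t_B$, and Lemma~\ref{wait} applies.
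\qed
\end{proof}

\begin{lem}
\label{four}
For each $B$ and $j$, the values with a session outside $\{0,s_B\}$ that $B$ reads from $\Tok[j]$ in its waiting room come from at most four writes.
\end{lem}

\begin{proof}
Each such value is written by an invocation of $P_j$ that conflicts with $B$ and is active while $B$ waits. At most one of these is active when $B$ publishes. At most one starts later, since by Lemma~\ref{order} it cannot enter until $B$ finishes. Each of the two writes its session twice.
\qed
\end{proof}

\begin{thm}
\label{safe}
The TCB Algorithm has the FCFS and Mutual Exclusion properties.
\end{thm}

\begin{proof}
FCFS follows from Lemma~\ref{order}. Let $A$ and $B$ be conflicting invocations of different processes, with $t_A<t_B$. Either $A$ announces before $B$ publishes, or $B$ publishes before $A$ announces. By Lemma~\ref{wait} or Lemma~\ref{order} respectively, one of them finishes before the other enters.
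\qed
\end{proof}

\begin{thm}
\label{easy}
The TCB Algorithm has the Bounded Exit and Concurrent Entry properties.
\end{thm}

\begin{proof}
Neither the doorway nor the exit section waits. While no invocation conflicting with $B$ is active, every token has its session in $\{0,s_B\}$, so every test in $B$'s waiting room succeeds.
\qed
\end{proof}

\begin{thm}
\label{live}
The TCB Algorithm has the Starvation Freedom property.
\end{thm}

\begin{proof}
Suppose not, and let $B$ have the least ticket among the invocations that never enter. It waits forever on some $j$. By Lemma~\ref{four}, one value, written by a conflicting invocation $A$, stays in $\Tok[j]$ forever. This must be $A$'s published token, and $A$ never enters, since otherwise it would finish. Thus $t_B<t_A$. Also $e_A\le e_B+1$ by Invariant~\ref{key}. So $B$'s test succeeds, a contradiction.
\qed
\end{proof}

\begin{thm}
\label{bound}
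For each integer $e$, a process has at most one invocation with epoch $e$ and a number above~$1$. No number exceeds $N+1$.
\end{thm}

\begin{proof}
When such an invocation finishes, $\Ep>e$, so all later invocations of its process have larger epochs. Next, an invocation with number $n>1$ has read the number $n-1$ from an invocation of the same epoch. Hence each of $2,\dots,n$ is the number of some invocation of that epoch. These invocations belong to distinct processes, so $n-1\le N$.
\qed
\end{proof}

\begin{thm}
An invocation of the TCB Algorithm makes at most $6N-1$ RMR.
\end{thm}

\begin{proof}
Fix $j$ at line~5. Distinct remote reads of $\Tok[j]$ read from distinct writes, and every read except the last returns a session outside $\{0,s\}$. By Lemma~\ref{four}, at most five of the reads are remote. So line~5 costs at most $5(N-1)$ RMR. Line~3 costs at most $N-1$, and lines 1, 2, 4, 7 and 8 cost at most one each.
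\qed
\end{proof}

This completes the proof of Theorem~\ref{main}.

\section*{Appendix II: Proof of Correctness of the Black and White Bakery GME Algorithm}

We prove Theorem~\ref{bwthm} by checking the places where Appendix~I depends on the code. It suffices to treat Fig.~\ref{figbw}, since atomic evaluation of line~17 is one of its possible schedules.

An invocation now announces at line~4, publishes at line~14, enters at line~24 and finishes at line~34. Define $\Ep$ to be the number of times $\GC$ has changed its value. Let $e_A$ be the value of $\Ep$ when $A$ executes line~5, from which point $A$ holds it. The color $c_A$ is determined by the parity of $e_A$.

\paragraph{The lemmas.}
As long as Invariant~\ref{key} has been true, the following three facts hold.
\begin{enumerate}
\item Two epochs held at the same time are equal exactly when their colors are. So lines 6--13 choose $n$ as in Fig.~\ref{figtcb}.
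\item A write to $\GC$ is made by some $B$ with $n_B>1$, and leaves $\Ep=e_B+1$.
\item Lemma~\ref{wait} holds. Indeed, while $A$ is unfinished, $B$ can pass line~17 for $j=i_A$ only after $A$ has published. If $e_A=e_B$, then $B$ is blocked at line~19. Otherwise $e_B=e_A+1$. Then the colors differ and $\Ep=e_B$ until $A$ finishes, so $B$ is blocked at line~21.
\end{enumerate}
The induction in Lemma~\ref{epoch} needs only these facts, and only while the invariant has been true. So Lemma~\ref{epoch} holds, and the three facts hold throughout. The proofs of Lemmas \ref{order} and \ref{four} and of Theorems \ref{safe} and \ref{easy} now apply unchanged.

\paragraph{Starvation freedom.}
Take $B$, $j$ and $A$ as in the proof of Theorem~\ref{live}, so that $t_B<t_A$. Eventually $\Ch[j]$ stays false, so $B$ is not stuck at line~17. If $e_A=e_B$, then $c_A=c_B$ and $(n_B,i_B)<(n_A,j)$. If $e_A=e_B+1$, then $c_A\ne c_B$ and $\GC\ne c_B$. In both cases the conditions at lines 19 and 21 are both true, a contradiction.

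\paragraph{Bounded numbers.}
Theorem~\ref{bound} requires that $\Ep>e_B$ when an invocation $B$ with $n_B>1$ finishes. This is clear if $B$ writes $\GC$, as it always does when the scan is omitted. Otherwise the scan found the token of some $A$ of the opposite color. Then $e_A>e_B$ by Lemma~\ref{epoch}(b), so $\Ep>e_B$ already.

\paragraph{RMR complexity.}
Outside its wait loops, an invocation $B$ takes $O(N)$ steps. Consider one wait loop for one $j$. A failed test reads a session outside $\{0,s_B\}$. By Lemma~\ref{four}, the failed tests form at most four consecutive runs, each reading $\Tok[j]$ from a single write. Between successive writes to $\Tok[j]$, there is at most one write to $\Ch[j]$. So each run, and hence the whole loop, costs $O(1)$ RMR on these two registers.

After line~5, $B$ reads $\GC$ remotely at most once for each write to it made while $B$ holds its epoch. Each such write comes from a different invocation whose number is above~1 and whose epoch is within~1 of $e_B$. By Theorem~\ref{bound} there are at most $3N$ of them. The total is $O(N)$, and Theorem~\ref{bwthm} follows.
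\qed

\end{document}
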